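# Uniform Label Smoothing Reduces Sample Complexity by Nearly the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Label smoothing regularization (LSR) mixes each one-hot label with the uniform distribution. This adds no information, yet it often raises test accuracy on problems with many classes. We prove that it can reduce the sample complexity by a factor almost equal to the number of classes $K$. On sub-Gaussian mixtures in $\mathbb R^d$ that admit a low-noise linear readout, stochastic gradient descent with any fixed smoothing strength learns from $O(d)$ examples, although it fits $dK$ parameters. On Gaussian mixtures of this kind with $\Omega(d)$ high-variance directions, one-hot training needs $\Omega(dK/\log K)$ examples, whatever its learning rates, momentum and stopping time, and with or without weight decay. The first bound is minimax optimal and the second is tight up to $\log K$. For ReLU networks of any depth in the tangent kernel regime, the corresponding bounds are $O(d(K\log K)^{1/3})$ and $\Omega(dK/\log K)$. Finally, we give a mixture on which, at the same sample size, one-hot training and converged LSR both have constant error, while LSR followed by a one-hot stage has error at most $1/K$.

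## 1 Introduction

A classifier with $K$ outputs is usually trained by minimizing the cross-entropy against the one-hot label $e_y$. Label smoothing regularization (LSR) [16] uses instead the target
$$q^y=(1-\theta)e_y+\theta\mathbf 1/K,\qquad \theta\in(0,1).$$
It is standard in image classification, speech recognition and translation [12], all of which have many classes.

Xu, Xu, Qian, Li and Jin [19] asked why LSR helps and for how long it should be used. They proved improved convergence bounds for stochastic gradient descent (SGD). They also proposed the two-stage algorithm TSLA, which returns to one-hot labels late in training. Their improvement assumes that the smoothing label, on its own, gives a more accurate gradient than the true label. This is plausible for a good teacher, but they do not establish it for the uniform label. Moreover, they compare upper bounds on the gradient norm, while their experiments measure test accuracy.

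This leaves the basic question open. *With clean labels, can uniform smoothing achieve a test error that no tuning of one-hot training achieves, and how large can the advantage be?* We answer it as follows.

- **LSR learns from $O(d)$ examples.** Once $n\ge C\max(d,K)$, the smoothed training loss controls the test error of every linear classifier. Hence SGD with LSR needs only $O(d/K)$ examples per class when a low-noise linear readout exists. (Section 4)
- **One-hot training needs $\Omega(dK/\log K)$ examples.** This holds simultaneously for all classifiers reachable by one-hot gradient steps, on every Gaussian mixture satisfying an eigenvalue condition. (Section 4.1)
- **A polynomial gap persists for wide deep ReLU networks, and TSLA can beat both of its stages.** These comparisons rest on lower bounds for the competing methods. (Section 5)

The cause is a sign constraint. A gradient method writes the weight vector of each class as a combination of training inputs. With one-hot labels, half of the total coefficient mass falls on own-class examples, which are a $1/K$ fraction of the data. So concentrated a combination cannot cancel high-dimensional noise until *each class* has about $d/\log K$ examples. LSR removes the constraint, and every example then helps every class to cancel the noise.

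## 2 Related Work

Müller et al. [12] observed that LSR clusters the representations of each class. Lukasik et al. [10] studied its effect under label noise. Chidambaram and Ge [5] proved, for the population loss of binary linear models, that it selects low-variance features.

The closest work is that of Beck, Bar-Sinai and Levi [1]. They relate logit regularization, including LSR, to Fisher's discriminant, and also discuss a multiclass extension. In a two-class signal-plus-noise model, they show that it lowers the critical sample size from $2d$ to $d$, compared with unregularized training. Our basic example is the $K$-class version of their model. Puli et al. [14] showed earlier, in a binary model with a shortcut feature, that uniform margins identify a noiseless feature when $n>d$, whereas the maximum margin need not. The idea that finite logit targets suppress noise comes from these papers. We know of no earlier separation for LSR that grows with $K$ or holds against all one-hot training schedules. When the dimension far exceeds the sample size, one-hot training and interpolation can even coincide [18].

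Our proofs use the small-ball method [11], the restricted isometry argument of [3], and the linearization of inner-product kernels [6, 9]. The sign pattern of one-hot coefficients is familiar from support vector machines and from feature learning analyses such as [4]. The failure of LSR in Section 5.1 is a form of the classical masking effect of least squares [7].

## 3 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. Positive constants $c,C$ may change from line to line.

The label $y$ is uniform on $\{1,\dots,K\}$. The training set $(x_i,y_i)_{i\le n}$ has $m$ independent examples from each class, so $n=Km$. Let $I_k=\{i:y_i=k\}$, and let $Y\in\mathbb R^{n\times K}$ have rows $e_{y_i}$. A score function $f$ predicts the smallest index maximizing $f_k(x)$, and $\operatorname{err}(f)$ is its test error. The loss is $\ell(q,f)=-\sum_kq_k\log\operatorname{softmax}_k(f)$. Note that
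$$q^y=\operatorname{softmax}(he_y),\qquad h:=\log\big(1+K(1-\theta)/\theta\big).$$
For fixed $\theta$, $h$ is of order $\log K$.

Gradient training from zero in a model with kernel $\Gamma$ produces
$$f_A(x)=\sum_{i=1}^n\Gamma(x_i,x)A_i,$$
where $A_i\in\mathbb R^K$ is row $i$ of a matrix $A$. Linear models have $\Gamma(x,x')=\langle x,x'\rangle+\omega$, where $\omega\ge0$ accounts for an optional bias. A step on example $i$ with target $q$ adds $\eta\,(q-\operatorname{softmax}f(x_i))$ to $A_i$.

**Definition 1 (One-hot classifier).** We call $f_A$ a one-hot classifier if, for every $i$, $\sum_kA_{ik}=0$ and $A_{ik}\le0$ for all $k\ne y_i$.

**Remark.** These classifiers form a closed convex cone that contains every one-hot gradient step. It therefore contains all iterates of one-hot SGD from zero, with arbitrary data-dependent learning rates, batches, example weights, clipping, heavy-ball or Nesterov momentum, and averaging. Weight decay, applied as multiplication by factors in $[0,1]$, preserves it. It also contains the $\ell_2$-regularized minimizers and the maximum-margin classifier. It does not cover preconditioned methods such as Adam, or whitening of the inputs.

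For linear models we use two assumptions.

**Assumption 1.** Given $y=k$, $x=\mu_k+\xi\in\mathbb R^d$ with $\mathrm E[\xi\mid y=k]=0$. There are $\Sigma\succeq0$ and $\kappa\ge1$ such that, for all $u$ and $k$,
$$\mathrm E[e^{\langle u,\xi\rangle}\mid y=k]\le e^{\|u\|_\Sigma^2/2},\qquad \mathrm E[\langle u,\xi\rangle^2\mid y=k]\ge\|u\|_\Sigma^2/\kappa .$$

**Assumption 2.** There is $B\in\mathbb R^{K\times d}$ with $B\mu_k=e_k$ for all $k$. We put $\nu=\operatorname{tr}(B\Sigma B^\top)$.

**Remark.** Every Gaussian mixture with a common covariance satisfies Assumption 1 with $\kappa=1$. Assumption 2 says that the means are linearly independent, so $d\ge K$. If $B$ is the pseudo-inverse of the matrix of means, then $\nu$ is the uncentered form of the variability collapse measure of [13]. It involves only $K$ directions. The noise in the other directions may be arbitrarily large.

## 4 Sample Complexity of SGD with LSR

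Let $F(W)=\frac1n\sum_i\mathrm{KL}(q^{y_i}\,\|\operatorname{softmax}(Wx_i))$. This is the smoothed training loss minus a constant.

> **Algorithm 1: SGD with LSR**
> 1. Set $W_0=0$.
> 2. For $t=0,\dots,T-1$, draw $i$ uniformly from the training set and set $W_{t+1}=W_t-\eta\nabla_W\ell(q^{y_i},W_tx_i)$.
> 3. Return $\bar W=\frac1T\sum_{t<T}W_t$.

The following theorem is proved in Appendix B.

**Theorem 1.** *Under Assumption 1, let $\theta\in(0,1)$ and $n\ge C\max(d,K)$. The constants depend only on $\kappa$.*

*(1) With probability at least $1-2e^{-cn}$, every $W\in\mathbb R^{K\times d}$ satisfies*
$$\operatorname{err}(W)\le \frac{C(1+h)K}{\theta h^2}\,F(W).$$

*(2) Suppose also that Assumption 2 holds with $h^2\nu\le1$. Put $X^2=\mathrm E\|x\|^2$ and $\eta=h\|B\|_F/(X\sqrt{2T})$. Then*
$$\mathrm E\operatorname{err}(\bar W)\le C(1+h)\Big(\nu+\frac{KX\|B\|_F}{\theta h\sqrt T}\Big)+2e^{-cn}.$$

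**Remark.** Part (1) needs no norm constraint, although $W$ can have about $K$ times more parameters than there are examples. By part (2), polynomially many steps reach error $O(\nu\log K)+2e^{-cn}$ for fixed $\theta$. If $d=O(K)$, a constant number of examples per class suffices.

### 4.1 Lower Bound without LSR

The next theorem is proved in Appendix C.

**Theorem 2.** *There are absolute constants $c,K_0$ with the following property. Let $K\ge K_0$, let $x\mid y=k\sim N(\mu_k,\Sigma)$, and put*
$$\lambda_*=\max_k\big(\|\mu_k\|^2+\sqrt{\log d}\,\|\mu_k\|_\Sigma\big)>0 .$$
*Suppose that $\Sigma$ has at least $r+K$ eigenvalues that are at least $\lambda_*$. If $n\le c\,rK/\log K$, then with probability at least $1-2e^{-cr}-2/d$, every linear one-hot classifier has error at least $2/5$.*

Theorems 1 and 2 together give the separation.

**Corollary 1.** *Let $\theta\in(0,1)$, $\epsilon<2/5$, $K\ge K_0$ and $d\ge4K$. Consider any Gaussian mixture with $(1+h)^2\nu\le c\epsilon$ whose covariance has at least $3d/4$ eigenvalues that are at least $\lambda_*$. SGD with LSR attains expected error $\epsilon$ from $O(d+\log(1/\epsilon))$ examples. With fewer than $c\,dK/\log K$ examples, with high probability no one-hot classifier attains error $\epsilon$.*

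**Remark.** One example is $\mu_k=e_k$ and $\Sigma=\operatorname{diag}(\tau^2I_K,2I_{d-K})$, with $\tau^2\le\min\{1/\log d,\ c\epsilon/(K(1+h)^2)\}$. The lower bound holds even if the hyperparameters are tuned on the test error.

Neither bound can be improved much, as we prove in Appendix D.

**Theorem 3.** *(1) If $n<d-K$, every learning rule has expected error at least $1-2/K$ on some Gaussian mixture with $\nu=0$.*

*(2) Under Assumptions 1 and 2 with $\nu=0$, if $n\ge C\,dK\epsilon^{-1}\log(2/\epsilon)$, the maximum-margin classifier has error at most $\epsilon$ with probability at least $1-e^{-dK}$.*

## 5 Deep Networks and Two-Stage Label Smoothing

Consider a fully connected ReLU network with any fixed positive number of hidden layers and with its initial output subtracted. In the infinite-width tangent kernel limit [8], it is a kernel model. After normalizing inputs of squared norm $R$, its kernel is
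$$\Gamma(x,x')=\varphi(\langle x,x'\rangle/R),\qquad\varphi(t)=\sum_{j\ge0}\varphi_jt^j,$$
where
$$\varphi_j\ge0,\qquad\varphi_0,\varphi_1>0,\qquad0<\lambda:=\sum_{j\ge2}\varphi_j<\infty.\tag{1}$$
Indeed, $\varphi$ is built by sums, products and compositions of the two arc-cosine kernels [2], and both satisfy (1). We use only (1). Constants in this section depend only on $\varphi$.

**Assumption 3.** The input is $x=(\mu_y,\xi)$. The means are fixed vectors of equal norm, and $\xi$ is independent of $y$ and uniform on the sphere of radius $\sqrt r$ in $\mathbb R^r$. We fix $K$ and $\alpha>0$, set $m=\lceil\alpha r/K\rceil$, and let $r\to\infty$. Thus $n/d\to\alpha$.

Let $f^{\rm LS}$ be the limit of full-batch gradient descent with LSR, started at zero with $\eta=1/\varphi(1)$. Appendix E shows that this limit exists with probability tending to one, and proves the following theorem.

**Theorem 4.** *Under Assumption 3, let the means be orthonormal and $K\ge K_0$.*

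*(1) If $\alpha\le cK/\log K$, then with probability tending to one every one-hot classifier has error at least $2/5$.*

*(2) If $\alpha\ge C(K\log K)^{1/3}$, then $\limsup_r\mathrm E\operatorname{err}(f^{\rm LS})\le1/K$ for every $\theta\in(0,1)$.*

### 5.1 Separation Result for TSLA

LSR asks all wrong classes to have equal scores. When the means are linearly dependent, this demand can bias the classifier. A one-hot stage can remove the bias while keeping the noise cancellation already achieved.

> **Algorithm 2: TSLA [19] with full batches**
> 1. Run gradient descent with LSR to convergence, obtaining $f^{\rm LS}$.
> 2. Continue for $T_2$ steps with one-hot labels and the same $\eta$, obtaining $f^{\rm TS}$.

Let $K=4K'$, and index the classes by $(j,g)$ with $j\le K'$ and $g\le4$. For $\Lambda>0$, set
$$\mu_{(j,g)}=(e_j,\sqrt\Lambda\,\psi_g),\qquad(\psi_1,\dots,\psi_4)=\big((1,0),(\tfrac45,\tfrac35),(\tfrac35,\tfrac45),(-1,0)\big).\tag{2}$$
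The proof of the next theorem is in Appendix F.

**Theorem 5.** *Under Assumption 3 with the means (2), fix $K\ge K_0$ and $\theta\in(0,1)$. The following hold for every sufficiently large $\Lambda$.*

*(1) If $\alpha\le cK/\log K$, then with probability tending to one every one-hot classifier has error at least $2/5$.*

*(2) For every $\alpha\ge1$ and every smoothing strength, $\liminf_r\mathrm E\operatorname{err}(f^{\rm LS})\ge1/8$.*

*(3) For $\alpha=C(K\log K)^{1/3}$ and $T_2=\lceil n/(\eta\sqrt\Lambda)\rceil$, $\limsup_r\mathrm E\operatorname{err}(f^{\rm TS})\le1/K$.*

**Table 1: Number of examples needed for a small constant test error**

| Setting | One-hot | LSR | TSLA |
|---|---|---|---|
| Linear model, Corollary 1 | $\Omega(dK/\log K)$ | $O(d)$ | as LSR, with $T_2=0$ |
| Network, orthonormal means | $\Omega(dK/\log K)$ | $O(d(K\log K)^{1/3})$ | as LSR, with $T_2=0$ |
| Network, means (2) | $\Omega(dK/\log K)$ | no fixed multiple of $d$ (at convergence) | $O(d(K\log K)^{1/3})$ |

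**Remark.** The table counts distinct examples, which may be reused. We do not claim a saving in the number of gradient steps. The constants are not optimized, and the $K_0$ given by our proofs is large.

## 6 Conclusions

We have shown that uniform label smoothing has a statistical benefit that grows almost linearly with the number of classes, and that tuning one-hot SGD cannot reproduce it. Smoothing lets the classes share their examples to cancel noise. It can also introduce a bias, which a later one-hot stage can remove. It remains open whether these separations extend to networks that learn features and to adaptive optimizers.

## Appendix A. Technical Lemmas

Let $\Xi\in\mathbb R^{n\times r}$, $r\ge3$, have independent rows, either all standard Gaussian or all uniform on the sphere of radius $\sqrt r$. In both cases, the projection $Z$ of a row on a unit vector is symmetric, has density at most $1/2$, and satisfies $\mathrm Ee^{tZ}\le e^{t^2/2}$. By [17, Theorems 5.65 and 5.39], each of the following holds with probability at least $1-2e^{-cr}$.

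- **(V1)** If $s\le n$ and $r\ge Cs\log(en/s)$, then $\frac r2\|u\|^2\le\|\Xi^\top u\|^2\le\frac{3r}2\|u\|^2$ for all $s$-sparse $u$.
- **(V2)** If $n\ge r$, all singular values of $\Xi$ lie in $[\sqrt n-C\sqrt r,\sqrt n+C\sqrt r]$.

**Lemma 1.** *For every $\delta\in(0,1)$ there are $c_\delta,K_\delta>0$ with the following property. If $K\ge K_\delta$ and $n\le c_\delta rK/\log K$, then with probability at least $1-2e^{-cr}$,*
$$\|u_{I_k}\|_1\le\delta\big(\|\Xi^\top u\|+\|u\|_1\big)\quad\text{for all }u\in\mathbb R^n\text{ and all }k.\tag{3}$$

*Proof.* Put $s=\lceil3/\delta^2\rceil m$. Choose the constants so that (V1) applies with sparsity $2s$ and $2m/r\le\delta^2$. Sort the coordinates outside $I_k$ by decreasing $|u_i|$, and cut them into blocks $J_1,J_2,\dots$ of size $s$. Then $\|u_{J_{j+1}}\|\le\|u_{J_j}\|_1/\sqrt s$. Applying (V1) to $u_{I_k\cup J_1}$ and to each later block gives
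$$\|\Xi^\top u\|\ge\sqrt{r/2}\,\|u_{I_k}\|-\sqrt{3r/(2s)}\,\|u\|_1 .$$
Multiply by $\sqrt{2m/r}$ and use $\|u_{I_k}\|_1\le\sqrt m\|u_{I_k}\|$. ∎

All our lower bounds for one-hot training follow from the next lemma.

**Lemma 2.** *Let $K\ge100$ and $M\ge1$. Fix a training set and a matrix $\Xi$ satisfying (3) with $1/\delta=2400(1+1250M)$. Partition the classes into at most four groups. Suppose that, for a test point $x$ from any given class in group $g$, a fixed positive multiple of $\Gamma(x_i,x)$ equals $\omega_i^g+Z_i+V_i$, where:*

*(a) the $\omega_i^g\ge0$ are deterministic and $\max_i\omega_i^g\le2\min_i\omega_i^g$;*

*(b) if $\Xi^\top u\ne0$, then $\langle u,Z\rangle$ is symmetric and $\Pr(|\langle u,Z\rangle|\le t\|\Xi^\top u\|)\le t$ for all $t>0$;*

*(c) $\mathrm E|V_i|\le M$ for all $i$.*

*Then every one-hot classifier has error at least $2/5$.*

*Proof.* Let $A$ satisfy Definition 1. Put $a_k=\sum_{i\in I_k}A_{ik}$ and $b_k=\sum_i|A_{ik}|$. Fix a group $g$, and put $\beta_k=\sum_i\omega_i^gA_{ik}$ for every class $k$. Call a class *lost* if its error is at least $0.46$.

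**Step 1: comparing two classes.** We claim that a class $l$ in group $g$ is lost if some $k\ne l$ satisfies
$$\beta_k\ge\beta_l,\qquad\max(a_k,a_l)\ge b/2400,\qquad b:=b_k+b_l>0.\tag{4}$$
Let $u_i=A_{ik}-A_{il}$. The sign conditions give $\|u_{I_k}\|_1\ge a_k$ and $\|u_{I_l}\|_1\ge a_l$. Since $\|u\|_1\le b$, inequality (3) gives $\|\Xi^\top u\|\ge1250Mb$.

On class $l$, the difference $f_k-f_l$ is a positive multiple of $\beta_k-\beta_l+\langle u,Z\rangle+\langle u,V\rangle$. By (b), $\langle u,Z\rangle>50Mb$ with probability at least $0.48$. By (c) and Markov's inequality, $|\langle u,V\rangle|>50Mb$ with probability at most $0.02$. This proves the claim.

**Step 2: heavy classes.** Call $k$ *heavy* if $a_k\ge b_k/4>0$. Any two heavy classes satisfy the size condition in (4). So all heavy classes in group $g$ are lost, except possibly one with the largest $\beta_k$.

**Step 3: light classes.** Call $l$ *light* if $a_l<b_l/4$, and suppose a light class exists. By (a), we can write $\omega_i^g=\bar\omega w_i$ with $\bar\omega\ge0$ and $w_i\in[1,2]$. Put $\tau_k=\sum_iw_iA_{ik}$. Then
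$$\beta_k=\bar\omega\tau_k,\qquad\sum_k\tau_k=0,\qquad\tau_k\le2a_k-(b_k-a_k)=3a_k-b_k .$$
In particular, $\tau_l<-b_l/4$ for light $l$. If $j$ maximizes $\tau_j$ over all classes, then
$$K\tau_j\ge\sum_k(\tau_k)_+=\sum_k(\tau_k)_-\ge\tfrac14\sum_{l\text{ light}}b_l>0 .$$
So at most $K/200$ light classes have $b_l>800\tau_j$. Every other light class $l$ in group $g$ has $\beta_j\ge\beta_l$ and $b_j+b_l\le800(b_j+\tau_j)\le2400a_j$. It is lost by Step 1.

**Step 4: counting.** The remaining classes have $b_k=0$. Their scores are identically zero, so at most one of them is ever predicted. Over all groups, at most $4(K/200+1)+1\le K/10$ classes are not lost. The error is at least $0.9\cdot0.46>2/5$. ∎

## Appendix B. Proof of Theorem 1

Let $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. Then $H$ is even and convex, $t\mapsto H(\sqrt t)$ is concave, and
$$H(at)\le a^2H(t)\ \ (a\ge1),\qquad H(s+t)\le2H(s)+2H(t),\qquad e^t-1-t\ge H(t)/3.\tag{5}$$
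The last inequality follows by comparing second derivatives.

**Step 1: the smoothed loss controls each score.** Fix $f\in\mathbb R^K$ and $y$. Put $p=\operatorname{softmax}(f)$, $t_k=\log(p_k/q^y_k)$ and $\Delta=\Pi(f-he_y)$. Then $\Delta=\Pi t$. Since $q^y_k\ge\theta/K$,
$$\mathrm{KL}(q^y\|p)=\sum_kq^y_k(e^{t_k}-1-t_k)\ge\frac\theta{3K}\sum_kH(t_k)\ge\frac\theta{12K}\sum_kH(\Delta_k).\tag{6}$$
The last step uses (5) and Jensen's inequality for the mean of the $t_k$.

**Step 2: a single score generalizes from $O(d)$ examples.** Form $n'=K\lfloor m/2\rfloor\ge n/3$ disjoint pairs of examples from the same class. Let $z_1,\dots,z_{n'}$ be the differences within pairs. We claim that, with probability at least $1-2e^{-cn}$, all $u$ satisfy
$$\frac1n\sum_i\langle u,\xi_i\rangle^2\le32\|u\|_\Sigma^2,\qquad\frac1{n'}\sum_j|\langle u,z_j\rangle|\ge c_1\|u\|_\Sigma.\tag{7}$$
The noise lies in the range of $\Sigma$, so to prove this we may assume $\Sigma=I$ and $\|u\|=1$.

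Assumption 1 gives $\mathrm E\exp(\langle u,\xi_i\rangle^2/4)\le\sqrt2$. Hence $\Pr(\sum_i\langle u,\xi_i\rangle^2>8n)\le e^{-n}$. A $1/2$-net of size $5^d$ yields the first bound.

For the second, $\langle u,z_j\rangle$ has second moment at least $2/\kappa$ and bounded fourth moment. The Paley–Zygmund inequality gives $\mathrm E\min(|\langle u,z_j\rangle|,1)\ge3c_1$ for some $c_1=c_1(\kappa)>0$. By symmetrization and contraction, the largest downward deviation over $u$ of the empirical mean of these truncated variables has expectation at most $2\sqrt{2d/n'}\le c_1$. By the bounded differences inequality, it exceeds $2c_1$ with probability at most $e^{-2c_1^2n'}$. This proves (7).

Now take any $u\in\mathbb R^d$ and $s\in\mathbb R^K$, and put $\widehat H=\frac1n\sum_iH(\langle u,\xi_i\rangle+s_{y_i})$. The offsets cancel within pairs. So (5), (7) and Jensen's inequality give
$$H(c_1\|u\|_\Sigma)\le\frac1{n'}\sum_jH(\langle u,z_j\rangle)\le6\widehat H .$$
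Thus $H(\|u\|_\Sigma)\le C\widehat H$. By concavity of $H(\sqrt{\cdot})$, both $\mathrm EH(\langle u,\xi\rangle)$ and $\frac1n\sum_iH(\langle u,\xi_i\rangle)$ are at most $C\widehat H$. Then (5) gives $\mathrm EH(s_y)=\frac1n\sum_iH(s_{y_i})\le C\widehat H$. Therefore
$$\mathrm EH(\langle u,\xi\rangle+s_y)\le C\widehat H\quad\text{for all }u,s.\tag{8}$$

**Step 3: proof of (1).** For $f=Wx$, each $\Delta_k$ has the form $\langle u,\xi\rangle+s_y$. Summing (8) over $k$ and using (6) gives
$$\mathrm E\sum_kH(\Delta_k)\le CKF(W)/\theta.$$
A mistake implies $\Delta_k-\Delta_y\ge h$ for some $k$. In that case $\sum_kH(\Delta_k)\ge H(h/2)\ge h^2/(8(1+h))$. Markov's inequality proves (1).

**Step 4: proof of (2).** Let $\zeta=B\xi$ and $\nu_k=(B\Sigma B^\top)_{kk}$. The loss of $hB$ on one example, measured as in $F$, is
$$\log\sum_kq^y_ke^{h(\zeta_k-\zeta_y)}-h\sum_kq^y_k(\zeta_k-\zeta_y).$$
Given $y$, the second term has mean zero. For $k\ne y$, Assumption 1 and $h^2\nu\le1$ give
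$$\mathrm E[e^{h(\zeta_k-\zeta_y)}\mid y]\le e^{h^2(\nu_k+\nu_y)}\le1+2h^2(\nu_k+\nu_y).$$
Using $\log a\le a-1$ and averaging over $y$, we obtain $\mathrm EF(hB)\le4\theta h^2\nu/K$.

The function $F$ is convex, and a stochastic gradient has squared norm at most $2\|x_i\|^2$. Expanding $\|W_{t+1}-hB\|_F^2$ and summing over $t$ gives
$$\mathrm EF(\bar W)\le\mathrm EF(hB)+\frac{h^2\|B\|_F^2}{2\eta T}+\eta X^2\le\frac{4\theta h^2\nu}K+\frac{\sqrt2\,hX\|B\|_F}{\sqrt T}.$$
Combining this with (1) proves (2). ∎

## Appendix C. Proof of Theorem 2

The eigenvectors of $\Sigma$ with eigenvalue at least $\lambda_*$ span a space of dimension at least $r+K$. Choose $r$ orthonormal vectors in this space that are orthogonal to every $\Sigma^{1/2}\mu_k$, and let $O$ have them as columns. Then $N=O^\top\Sigma^2O\succeq\lambda_*^2I$. The vectors $N^{-1/2}O^\top\Sigma^{1/2}x_i$ are independent standard Gaussians. Let them be the rows of $\Xi$.

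For a test point $x=\mu_l+\xi$, write
$$\Gamma(x_i,x)/\lambda_*=\omega/\lambda_*+Z_i+V_i,\qquad Z_i=\langle x_i,\xi\rangle/\lambda_*,\qquad V_i=\langle x_i,\mu_l\rangle/\lambda_* .$$
Condition (a) of Lemma 2 holds with one group. Given the training set, $\langle u,Z\rangle$ is a centered Gaussian with standard deviation $\|\Sigma^{1/2}\sum_iu_ix_i\|/\lambda_*\ge\|\Xi^\top u\|$. This gives (b).

Since $nK\le d^3$, a union bound shows that, with probability at least $1-2/d$, we have $|\langle\xi_i,\mu_l\rangle|\le3\sqrt{\log d}\,\|\mu_l\|_\Sigma$ for all $i,l$. Then (c) holds with $M=4$. Lemmas 1 and 2 finish the proof. ∎

## Appendix D. Proof of Theorem 3

(1) Let $O$ be a Haar orthogonal matrix. Set $\mu_k=tOe_k$ and $\Sigma=O\operatorname{diag}(0_K,I_{d-K})O^\top$ with $t>0$, so that $\nu=0$. The joint law of the $n$ training inputs and the test input is rotation invariant. Given their Gram matrix, it therefore depends neither on $t$ nor on the test label.

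The Gram matrix is a Wishart matrix plus $t^2$ times a matrix determined by the labels. The Wishart law has a density because $n+1\le d-K$. So, as $t\to0$, the laws of the inputs under the $K$ test labels converge in total variation to one common law. The accuracy of any rule, averaged over $O$, tends to $1/K$. This proves (1).

(2) We use sample compression [15, Chapter 30]. Since $Bx=e_y$ almost surely, the data are separable. By the KKT conditions and Carathéodory's theorem, the maximum-margin solution is determined by at most $dK$ examples.

Fix an index set of at most that size, and condition on its examples. If the classifier they determine has error above $\epsilon$, it is correct on all other examples with probability at most $e^{-n\epsilon+dK}$. A union bound over at most $(en/(dK))^{dK}$ sets proves (2). ∎

## Appendix E. Proof of Theorem 4

Let $G$ be the Gram matrix of the means, and let $\Xi$ have rows $\xi_i$. Write $\Gamma$ for the training kernel matrix and $\Gamma(x)=(\Gamma(x_i,x))_{i\le n}$. The symbols $o_P$ and $O_P$ refer to $r\to\infty$, jointly over the training set and the test point. Put
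$$S=(\varphi_0+\varphi_2r/R^2)\mathbf 1\mathbf 1^\top+(\varphi_1/R)G .$$
Lemmas 3 and 4 hold for any means allowed by Assumption 3.

**Lemma 3.** *We have $\Gamma=YSY^\top+(\varphi_1/R)\Xi\Xi^\top+\lambda I+E$ with $\|E\|=o_P(1)$. Moreover, let $u$ depend only on the training set, with $\|u\|=O_P(\sqrt r)$. For a test point $x=(\mu_y,\xi)$,*
$$\langle u,\Gamma(x)\rangle=(SY^\top u)_y+(\varphi_1/R)\langle\Xi^\top u,\xi\rangle+o_P(1).$$

*Proof.* Let $Q(\xi,\xi')=\langle\xi,\xi'\rangle^2-r$. With probability tending to one, all inner products between distinct noise vectors, including the test vector, are at most $3\sqrt{r\log r}$ in absolute value. For distinct points, expanding $\varphi$ then gives
$$\Gamma(x,x')=S_{yy'}+\frac{\varphi_1}R\langle\xi,\xi'\rangle+\frac{\varphi_2}{R^2}Q(\xi,\xi')+O\big((\log r/r)^{3/2}\big).$$
The remainder is negligible in both claims, because $n=O(r)$ and $\|u\|_1=O_P(r)$. The diagonal entries of $E$ are $O(1/r)$.

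It remains to bound the terms involving $Q$. The fourth moments of the sphere give
$$\mathrm E_\xi\, Q(\xi_i,\xi)Q(\xi,\xi_j)=\tfrac{2r}{r+2}\,Q(\xi_i,\xi_j).\tag{9}$$
Let $Q^\circ$ be the matrix $(Q(\xi_i,\xi_j))$ with its diagonal set to zero. In $\mathrm E\operatorname{tr}(Q^\circ)^4$, each closed walk on four distinct indices contributes $O(r^2)$, by (9). Each of the $O(n^3)$ other walks contributes at most $\mathrm EQ(\xi_1,\xi_2)^4=O(r^4)$. Thus $\|Q^\circ\|=O_P(r^{7/4})=o_P(R^2)$.

Finally, (9) gives $\mathrm E_\xi(\sum_iu_iQ(\xi_i,\xi))^2\le2(r^2+\|Q^\circ\|)\|u\|^2=o_P(R^4)$. ∎

In particular, $\Gamma\succeq\lambda I/2$ with probability tending to one. Gradient descent stays in the finite-dimensional space $\{f_A:A\mathbf 1=0\}$. There the smoothed loss is convex and $\varphi(1)$-smooth in the kernel norm, and its unique minimizer satisfies $\Gamma A=hY\Pi$. So gradient descent converges to
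$$f^{\rm LS}(x)=h\,\Pi Y^\top\Gamma^{-1}\Gamma(x).\tag{10}$$
Its predictions do not depend on $\theta$. Define
$$\rho=\frac{\lambda R}{\varphi_1},\quad J=(\Xi^\top\Xi+\rho I)^{-1}\Xi^\top,\quad P=\Xi J,\quad p=\frac{\operatorname{tr}P}n,\quad t=\frac{(1-p)m}\rho .$$
We have $I-P=(I+\Xi\Xi^\top/\rho)^{-1}$. Jensen's inequality gives $1-p\ge(1+r/\rho)^{-1}\ge\lambda/(\lambda+\varphi_1)$. Hence $t\ge c\alpha/K$ for large $r$. Also put
$$\widetilde S=(1-p)mS/\lambda=t(G+s_r\mathbf 1\mathbf 1^\top),\qquad\mathcal T=\widetilde S(I+\widetilde S)^{-1}.$$
Here $s_r\to\infty$ and $0\preceq\mathcal T\preceq I$.

**Lemma 4.** *For each $y\ne k$ there is a vector $v$, depending only on the training set, such that on a test point of class $y$,*
$$(f^{\rm LS}_y-f^{\rm LS}_k)/h=\mathcal T_{yy}-\mathcal T_{yk}+\langle v,\xi\rangle+o_P(1).$$
*If $\alpha\ge C$, then $\|v\|^2\le4/(\alpha K)+o_P(1)$.*

*Proof.* Let $N$ be either $P$ or $\rho J^\top J$. Then $\|N\|\le1$, and the law of $N$ is invariant under conjugation by signed permutations. We claim that
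$$Y^\top NY/m=(\operatorname{tr}N/n)I+o_P(1).\tag{11}$$
To see this, conjugate by an independent uniform signed permutation. The off-diagonal entries of $N$ contribute to each entry on the left a term with second moment at most $2\|N\|_F^2/m^2=O(1/r)$. The diagonal entries contribute means of $m$ values sampled without replacement. These have expectation $\operatorname{tr}N/n$ and variance at most $1/m$. This proves (11).

Put $z=e_y-e_k$, $u=\Gamma^{-1}Yz$, $s=SY^\top u$ and $v=(\varphi_1/R)\Xi^\top u$. Then $\|u\|=O_P(\sqrt r)$. By (10) and Lemma 3, the score difference divided by $h$ is $s_y+\langle v,\xi\rangle+o_P(1)$. The equation $\Gamma u=Yz$ reads
$$\lambda u=(I-P)\big(Y(z-s)-Eu\big),\qquad\|Eu\|=o_P(\sqrt r).\tag{12}$$
Multiplying by $Y^\top/m$ and using (11), we get
$$\lambda Y^\top u/m=(1-p)(z-s+e),\qquad\|e\|=o_P(1)(1+\|s\|).$$
Thus $s=\widetilde S(z-s+e)$, that is, $s=\mathcal T(z+e)$. Since $\|\mathcal T\|\le1$, it follows that $s=\mathcal Tz+o_P(1)$. This proves the first claim, and also gives $\|z-s\|^2\le2+o_P(1)$.

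Next, $\Xi^\top(I-P)=\rho J$, so (12) gives $v=J(Y(z-s)-Eu)$. By $\|J\|\le\rho^{-1/2}$ and (11),
$$\|v\|^2=\|J\|_F^2\,\|z-s\|^2/K+o_P(1).$$
If $\alpha\ge C$, (V2) gives $\|J\|_F^2\le r/\sigma_{\min}(\Xi)^2\le2/\alpha$ with probability tending to one. ∎

*Proof of Theorem 4.* (1) Put $t_i=\langle x_i,x\rangle/R$. Then
$$\frac R{\varphi_1}\Gamma(x_i,x)=\frac{R\varphi_0}{\varphi_1}+\langle\xi_i,\xi\rangle+G_{y_iy}+\frac R{\varphi_1}\big(\varphi(t_i)-\varphi_0-\varphi_1t_i\big).\tag{13}$$
The last term is at most $\lambda Rt_i^2/\varphi_1$ in absolute value. For large $r$, $\mathrm E_\xi Rt_i^2=(G_{y_iy}^2+r)/R\le2$. Apply Lemmas 1 and 2 with one group and $Z_i=\langle\xi_i,\xi\rangle$, taking $V_i$ to be the last two terms of (13) and $M=1+2\lambda/\varphi_1$.

(2) Since $G=I$ and $e_y-e_k\perp\mathbf 1$, we have $\mathcal T_{yy}-\mathcal T_{yk}=t/(1+t)\ge c\min(1,\alpha/K)$. Lemma 4, the sub-Gaussian tail of $\langle v,\xi\rangle$, and a union bound over $k$ give
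$$\limsup_r\mathrm E\operatorname{err}(f^{\rm LS})\le K\exp\big(-c\min(\alpha K,\alpha^3/K)\big).\tag{14}$$
This is at most $1/(2K)$ when $\alpha\ge C(K\log K)^{1/3}$. ∎

## Appendix F. Proof of Theorem 5

Let $\Psi$ be the Gram matrix of $\psi_1,\dots,\psi_4$. Then
$$G=I_{K'}\otimes\mathbf 1_4\mathbf 1_4^\top+\Lambda\,\mathbf 1_{K'}\mathbf 1_{K'}^\top\otimes\Psi.$$

**Part (1).** Group the classes by $g$, and write $y_i=(j_i,g_i)$. In (13), take $\omega_i^g=R\varphi_0/\varphi_1+\Lambda\Psi_{g_ig}$, which satisfies (a) for large $r$. The rest of $G_{y_iy}$ is $0$ or $1$. So Lemmas 1 and 2 apply with the same $M$ as before, which does not depend on $\Lambda$.

**Part (2).** The null space of $\mathbf 1_4\mathbf 1_4^\top+\Psi$ is spanned by the unit vector
$$w=(6,-20,15,-1)/\sqrt{662}.$$
The matrix $\widetilde S$ preserves three orthogonal subspaces.

- On $\mathbf 1_{K'}^\perp\otimes\mathbf 1_4$, it is multiplication by $4t$.
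- On $\mathbf 1_{K'}^\perp\otimes\mathbf 1_4^\perp$, it is zero.
- On $\mathbf 1_{K'}\otimes\mathbb R^4$, it acts as $t\big((1+s_rK')\mathbf 1_4\mathbf 1_4^\top+\Lambda K'\Psi\big)$. This annihilates $w$, and its other eigenvalues are at least $ct\Lambda$ for large $r$.

Hence, for $y=(j,g)$ and $k=(j',g')$,
$$\mathcal T_{yy}-\mathcal T_{yk}=\frac{t}{1+4t}\mathbb 1\{j\ne j'\}+\frac{\mathbb 1\{g\ne g'\}-w_g^2+w_gw_{g'}}{K'}+O(1/\Lambda).\tag{15}$$
The error term is uniform in $\alpha\ge1$, because $t\ge c/K$.

For $y=(j,2)$ and $k=(j,3)$, the right side is $-38/(662K')+O(1/\Lambda)$. This is negative and bounded away from zero for large $\Lambda$. The variable $\langle v,\xi\rangle$ in Lemma 4 is symmetric, so every class $(j,2)$ has expected error at least $1/2-o(1)$. These are a quarter of the classes, which proves (2).

**Part (3).** Here $O(\cdot)$ may depend on $\varphi,K,\alpha,\theta$, but not on $\Lambda$. We write $o_\Lambda(1)$ for a quantity that vanishes as $\Lambda\to\infty$. For each fixed $\Lambda$, the bounds below hold with probability tending to one as $r\to\infty$.

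*Step 1: reduction to finitely many scores.* Put $S_0=S-(\varphi_1/R)I_{K'}\otimes\mathbf 1_4\mathbf 1_4^\top$. By Lemma 3 and (V2),
$$\Gamma=YS_0Y^\top+\Gamma_1,\qquad\|\Gamma_1\|=O(1).$$
For $D\in\mathbb R^{n\times K}$, row $(j,g)$ of $S_0Y^\top D$ depends only on $g$. Call it $U^D(g)\in\mathbb R^K$. The training scores of $f^{\rm LS}+f_D$ are $hY\Pi+YS_0Y^\top D+\Gamma_1D$.

Let $F_0$ be the average one-hot training loss. The cross-entropy is $\sqrt2$-Lipschitz in the scores, so
$$F_0(f^{\rm LS}+f_D)=\Phi(U^D)+O\big(\max_{i,k}|D_{ik}|\big),\tag{16}$$
where
$$\Phi(U)=\frac1K\sum_{y=(j,g)}\log\Big(1+e^{-h}\sum_{k\ne y}e^{U_k(g)-U_y(g)}\Big).$$
From now on, $D$ is the total change of the coefficients during the second stage. Each step changes each entry by at most $\eta/n$. Hence $|D_{ik}|\le2/\sqrt\Lambda$ for large $r$.

*Step 2: the second stage nearly minimizes $\Phi$.* Take $D'=aY\Pi$ with $a=\Lambda^{-7/8}R/(m\varphi_1)=O(\Lambda^{-7/8})$. Up to a term depending only on $g$, we have $U^{D'}_{(j',g')}(g)=\Lambda^{1/8}\Psi_{gg'}$. The $\psi_g$ are distinct unit vectors, so
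$$\Phi(U^{D'})=\Phi_*+o_\Lambda(1),\qquad\Phi_*:=\log\big(1+(K'-1)e^{-h}\big).$$
Since $\Pi\mathbf 1=0$, the squared kernel norm of $f_{D'}$ is
$$\operatorname{tr}(D'^\top\Gamma D')=a^2\big(m^2\operatorname{tr}(\Pi S_0\Pi)+O(n)\big)=O(n\Lambda^{-3/4}).$$
For a convex $(1/\eta)$-smooth function, gradient descent satisfies $F_0(f_T)\le F_0(f')+\|f'-f_0\|^2/(2\eta T)$ for every $f'$. Apply this with $f_0=f^{\rm LS}$, $f'=f^{\rm LS}+f_{D'}$ and $\eta T_2\ge n/\sqrt\Lambda$. Together with (16), it gives
$$\Phi(U^D)\le\Phi_*+o_\Lambda(1).\tag{17}$$

*Step 3: the form of a near-minimizer.* Fix $g$, and consider the average of the $K'$ summands of $\Phi$ that belong to this group. Delete the terms with $k$ outside the group. What remains is
$$\frac1{K'}\sum_j\log\Big(1+e^{-h}\sum_{j'\ne j}e^{z_{j'}-z_j}\Big),\qquad z_j=U_{(j,g)}(g).$$
This function is symmetric, invariant under adding a constant, and strictly convex on $\mathbf 1^\perp$. So its minimum is $\Phi_*$, attained only at constant vectors, and its sublevel sets in $\mathbf 1^\perp$ are compact.

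By (17), each of the four groups is within $o_\Lambda(1)$ of this minimum, and the deleted terms are $o_\Lambda(1)$. Thus, for $y=(j,g)$ and $k=(j',g')$, as $\Lambda\to\infty$,
$$U^D_y(g)-U^D_k(g)\to0\ \text{ if }g'=g,\qquad U^D_y(g)-U^D_k(g)\to+\infty\ \text{ if }g'\ne g.\tag{18}$$

*Step 4: test error.* Apply Lemma 3 to the columns of $D$. On a test point of class $y=(j,g)$,
$$f_D(x)=U^D(g)+O(\Lambda^{-1/2})+(\varphi_1/R)D^\top\Xi\xi+o_P(1).$$
By (V2), the third term has conditional second moment $O(1/\Lambda)$.

If $g'\ne g$, Lemma 4 shows that $f^{\rm LS}_y-f^{\rm LS}_k$ is bounded in probability, uniformly in $\Lambda$. By (18), class $k$ then scores at least as high as $y$ with limiting probability $o_\Lambda(1)$.

If $g'=g$ and $j'\ne j$, then (15) and (18) show that $f^{\rm TS}_y-f^{\rm TS}_k$ equals $h\big(t/(1+4t)+\langle v,\xi\rangle\big)$, up to a term that vanishes in probability as $r\to\infty$ and then $\Lambda\to\infty$.

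The tail bound used for (14) now gives
$$\limsup_r\mathrm E\operatorname{err}(f^{\rm TS})\le K\exp\big(-c\min(\alpha K,\alpha^3/K)\big)+o_\Lambda(1).$$
For $\alpha=C(K\log K)^{1/3}$ and large $\Lambda$, each term is at most $1/(2K)$. ∎
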